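# Shannon Limits for Binary Autoencoders with Single-Layer Decoders

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether a binary autoencoder can compress at the Shannon limit when its decoder is one layer of threshold or sigmoid neurons, with no restriction on the weights or the encoder. For fair bits the answer is no. At all rates bounded below $1/2$, the code must be longer than the rate–distortion bound by a constant factor. For dense weights of bounded operator norm, there is a gap at every rate in $(0,1)$. For sparse bits the answer is asymptotically yes. We construct a single-layer decoder that reconstructs them exactly with high probability, from a code whose relative overhead over the entropy vanishes with the density.

## 1 Introduction

Take an autoencoder that compresses a random $V$-bit vector into an $H$-bit code, decodes it, and is charged for the fraction $D$ of bits it gets wrong. If the data are fair coin flips, then $H\ge V(1-h(D))$, where $h$ is the binary entropy. Unrestricted encoders and decoders approach this bound as $V$ grows (Shannon, 1959).

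The standard decoder of a binary autoencoder is far more modest: each output is a neuron that thresholds a weighted sum of the code bits. Shallow decoders are attractive because data are often encoded once and decoded many times, and one may hope that a powerful encoder makes up for them (Yang & Mandt, 2023).

This paper asks whether it can. The question goes back to the perceptron codes of Hosaka et al. (2002). Using the non-rigorous replica method, they predicted that a layer with random weights can reach Shannon's bound if its neurons are made *non-monotone*. This leaves open whether ordinary neurons can do so with well-chosen weights.

We show that they cannot. When $H/V$ is bounded below $1/2$, every single-layer decoder wastes a constant fraction of its code, whatever its weights and its encoder. For dense weights of bounded norm, the conclusion extends to every rate in $(0,1)$.

Sparse data behave differently. Suppose each bit is active with a small probability $p$. The classical single-layer solutions are the Bloom filter (Bloom, 1970) and the associative net of Willshaw et al. (1969), which spend about $1/\ln 2\approx1.44$ bits per bit of entropy. We give a single-layer decoder, with a polynomial-time encoder, for which this ratio tends to $1$ as $p\to0$.

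### 1.1 Notation

Bits are written as $\pm1$, with $\operatorname{sgn}(0)=1$. The binary entropy $h$ is in bits, while the entropy $\operatorname{Ent}$ and the divergence $\operatorname{KL}$ are in nats. We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. The map $\operatorname{clip}_M$ projects onto $[-M,M]$. Scalar functions act on vectors coordinate by coordinate. The vector $U$ is uniform on $\{\pm1\}^H$.

### 1.2 Problem Setup

A *single-layer autoencoder* for a source $X\in\{\pm1\}^V$ works as follows.

- An arbitrary, possibly randomized, encoder maps $X$ to a code $E\in\{\pm1\}^H$.
- The decoder outputs $C=\operatorname{sgn}(WE+b)$, for fixed $W\in\mathbb R^{V\times H}$ and $b\in\mathbb R^V$.
- The *rate* is $H/V$, and the *distortion* is $D=\frac1V\sum_v\Pr[C_v\ne X_v]$.

We assume $H\ge1$ and $D\le1/2$ throughout. Section 2 gives the lower bounds for fair bits, and Section 3 gives the construction for sparse bits. Related work is in Section 4, extensions are in Section 5, and proofs are in Appendix A.

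## 2 Decoding Fair Bits with a Single Layer

In this section $X$ is uniform on $\{\pm1\}^V$.

**Theorem 1.** *For every $\epsilon>0$ there is a $c>0$ such that every single-layer autoencoder with $H\le(\frac12-\epsilon)V$ satisfies*
$$H\ \ge\ (1+c)\,V\,(1-h(D)).$$

The constant depends on neither the dimensions nor the size of the weights, and it does not degrade as the rate tends to zero.

The obstruction lies in the correlations between code bits and decoded bits. Suppose the rows of $W$ are unit vectors. An autoencoder at the Shannon limit has a nearly uniform code. Each neuron agrees in sign with its input, so Khintchine's inequality suggests
$$\mathbb E\langle C,WE\rangle\gtrsim V/\sqrt2 .$$
At the Shannon limit, $X$ also resembles $C$ with independent noise added. Since $X$ has uncorrelated coordinates, $C$ should too, which suggests
$$\mathbb E\langle C,WE\rangle\le\sqrt H\;\mathbb E\|W^\top C\|\lesssim\sqrt{VH}.$$
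These conflict when $H<V/2$.

The difficulty is that the code is uniform only up to $o(H)$ bits of entropy. The encoder can spend those bits to cancel very large weights, and so change the behavior of every neuron. Most of the proof is devoted to ruling this out.

When the weights are spread out, both estimates sharpen, and they conflict at every rate.

**Theorem 2.** *Take a sequence of single-layer autoencoders with $V\to\infty$ and $H/V\to R\in(0,1)$. Suppose $W$ has unit rows, $\|W\|=O(1)$, and $\max_{v,i}|W_{vi}|\to0$. Then $\limsup\,(1-h(D))<R$.*

The hypotheses hold with high probability for row-normalized matrices of independent Gaussians or signs. The biases are arbitrary.

## 3 Autoencoding Sparse Bits

Call a coordinate *active* if it equals $+1$. If coordinates are active independently with probability $p$, exact reconstruction with probability $1-o(1)$ requires $H\ge(1-o(1))Vh(p)$. One layer nearly attains this, even without independence.

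**Theorem 3.** *There are absolute constants $p_0,A>0$ with the following property. Fix $0<p<p_0$ and put $k=\lceil\log_2(1/p)\rceil$. Take any sequence of sources, with $V\to\infty$, that have at most $(p+o(1))V$ active coordinates with probability $1-o(1)$. For all large $V$ there is a single-layer autoencoder with*
$$H\le\Big(1+\frac{A\log\log k}{k^{1/3}}\Big)Vh(p)\qquad\text{and}\qquad\Pr[C=X]=1-o(1).$$

### 3.1 Reading an Address with One Neuron

Put $m=\lceil k^{1/3}\rceil$ and $\ell=\lceil k/m\rceil$. Randomly permute the coordinates and cut them into $B$ consecutive *buckets* of size $\lfloor1/(mp)\rfloor$, the last possibly smaller. Give each coordinate $v$ an address $a_v\in\{0,\dots,2^\ell-1\}^m$, distinct within its bucket. This is possible because $2^{m\ell}\ge 1/p$.

A bucket is *empty*, *single* or *crowded* if it has zero, one or several active coordinates. For bucket $j$, the code holds $0/1$ flags $\mathrm{emp}_j$ and $\mathrm{one}_j$ indicating the first two cases. It also holds a vector $y_j\in\{0,\dots,2^\ell-1\}^m$ and an integer $q_j\ge0$. We require
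$$(y_j,q_j)=\begin{cases}(a_u,\ \|a_u\|^2)&\text{if $j$ is single, with active coordinate $u$},\\ (0,0)&\text{if $j$ is crowded.}\end{cases}\tag{1}$$
Empty buckets carry no requirement. A coordinate $v$ in bucket $j$ receives the score
$$\phi_v=(1-2\|a_v\|^2)\,\mathrm{one}_j+4\langle a_v,y_j\rangle-2q_j-4^{\ell+1}m\,\mathrm{emp}_j .\tag{2}$$
In a single bucket the score is $1-2\|a_v-a_u\|^2$, which equals $1$ at $u$ and is at most $-1$ elsewhere. In an empty bucket it is at most $-1$. In a crowded bucket it is exactly $0$, which leaves the decision to a tie-breaker.

### 3.2 An Encoding Algorithm

Most buckets are empty, so storing every $y_j$ would be wasteful. The buckets instead share $n=\lceil(1+1/m)pV\rceil$ slots. Bucket $j$ reads an independent, uniformly random set $I_j$ of $\lambda=O(\log m)$ slots.

A *table* of $r$-bit values stores integers $z_1,\dots,z_n\in[0,2^r)$. For each bucket it also stores the carry $\kappa_j=\lfloor2^{-r}\sum_{i\in I_j}z_i\rfloor<\lambda$. The table's value at $j$ is
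$$\sum_{i\in I_j}z_i-2^r\kappa_j\ =\ \Big(\sum_{i\in I_j}z_i\Big)\bmod 2^r.\tag{3}$$
The carries make this modular sum a *real linear* function of the stored binary digits, so a neuron can read it. The table occupies $nr+B\lceil\log_2\lambda\rceil$ bits.

Few active coordinates lie in crowded buckets, so the tie-breaker can afford a constant-factor overhead. We use the scheme of Buhrman et al. (2002).

**Proposition 4.** *Let $1\le s\le V/4$. There are sets $\Gamma(v)$, $v\in[V]$, each of size $d=O(\log(V/s))$, in an array of $O(s\log(V/s))$ bits, with the following property. For every $S\subseteq[V]$ with $|S|\le s$, one can set the bits $e'_i\in\{\pm1\}$ in polynomial time so that $\psi_v=\sum_{i\in\Gamma(v)}e'_i$ is positive on $S$ and negative elsewhere.*

We take $s=\lceil5pV/m\rceil$. The decoder is
$$C_v=\operatorname{sgn}\big((d+1)\phi_v+\psi_v\big).\tag{4}$$
By (2) and (3), its argument is affine in the code bits.

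> **Algorithm 1: Encoding a sparse vector**
>
> **Input:** $X\in\{\pm1\}^V$.
>
> 1. Set the two flags of each bucket.
> 2. Use $m$ tables with $r=\ell$ for the entries of $y_j$, and one with $r=2\ell+\lceil\log_2m\rceil$ for $q_j$. In each table, solve the equations (1) modulo $2^r$ and record the carries.
> 3. Store the active coordinates of crowded buckets by Proposition 4.
>
> **Output:** the flags, tables and array, or an arbitrary code if a step fails.

### 3.3 Efficient Implementation

Step 2 is Gaussian elimination with odd pivots, so encoding takes polynomial time. Each neuron reads $O(k\log k)$ code bits. Its weights can be taken to be integers of size $2^{O(k^{2/3})}$. Neither bound depends on $V$.

## 4 Discussion and Related Work

The closest work on our question is that of Hosaka et al. (2002), and its extension to multilayer decoders by Mimura & Okada (2006). Both allow an optimal encoder, but use random weights and replica calculations. Shevchenko et al. (2023) and Kögler et al. (2024) prove limits for shallow autoencoders with binary codes, where the encoder is also a single layer. Kudekar & Urbanke (2008) prove rate–distortion gaps for decoders made of sparse parity gates. We know of no earlier gap for threshold decoders with unrestricted weights and encoder.

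The proof of Theorem 1 builds on three known ideas. Gotsman & Linial (1994) used Khintchine's inequality to show that threshold functions of uniform bits have a large linear part. Weissman & Ordentlich (2005) studied how good source codes imitate the optimal test channel. Our row scaling in Lemma 6 is a variant of those of Barthe (1998) and Forster (2002), with the singular values capped.

In Theorem 3, storing values through a sparse linear system is the retrieval method of Dietzfelbinger & Pagh (2008), whose decoder computes parities. The carries (3) and the score (2) let one threshold unit take the place of that decoder, at a vanishing relative cost.

### 4.1 Depth and Remaining Cases

Binary linear codes attain the rate–distortion function of fair bits (Goblick, 1963), and a parity can be computed by two layers of threshold units. With Theorem 1, this shows that the least decoder depth attaining the Shannon limit at a rate in $(0,1/2)$ is exactly two.

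We have not settled rates in $[1/2,1)$ for weights outside the scope of Theorem 2. Theorem 3 is asymptotic in $p$, and we do not claim that its overhead is the smallest possible.

## 5 Extensions

### 5.1 Other Neurons and Codes

Suppose output $v$ equals $+1$ with probability $\sigma_v((WE+b)_v)$, for a nondecreasing function $\sigma_v$ such as the logistic sigmoid. This decoder is a mixture of threshold decoders with the same $W$, one of which has no larger distortion. So Theorems 1 and 2 apply to it. Theorem 1 also covers latent variables on evenly spaced grids of $2^r$ points, each charged $r$ bits, since these are affine in their binary digits.

Balsubramani (2016, Appendix D) considers decoders that know only the codes of a dataset and their pairwise correlations with the data. He shows that the best worst-case Hamming loss is attained by a layer of clipped linear units with randomized outputs. Taking the dataset to be the whole cube, we see that the best guarantee available from these correlations also obeys Theorem 1.

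### 5.2 Lossy Coding of Sparse Bits

For independent bits of density $p$ and a fixed $\tau\in(0,1)$, the rate–distortion function at $D=\tau p$ is $h(p)-h(\tau p)$. This is $(1-\tau+o(1))h(p)$ as $p\to0$. Declaring a $\tau$ fraction of the coordinates inactive and applying Theorem 3 to the rest attains it within a factor $1+o(1)$.

## Appendix A: Proofs

### A.1 Known Results Used

**Transportation** (Marton's inequalities; Boucheron et al., 2013, Chapter 8). Let $Q$ be a product measure on $\{\pm1\}^n$, and let $f$ be convex and $L$-Lipschitz on $\mathbb R^n$. Under $Q$, the variable $f-\mathbb E_Qf$ is sub-Gaussian with variance factor $4L^2$. Hence $\operatorname{Var}_Qf\le4L^2$, and for every distribution $P$,
$$|\mathbb E_Pf-\mathbb E_Qf|\le3L\sqrt{\operatorname{KL}(P\|Q)}.\tag{5}$$
If $f\ge0$, it follows that
$$(\mathbb E_Qf^2)^{1/2}\le\mathbb E_Pf+L\big(2+3\sqrt{\operatorname{KL}(P\|Q)}\big).\tag{6}$$
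Also, $P$ and $Q$ can be coupled with expected Hamming distance at most $\sqrt{n\operatorname{KL}(P\|Q)/2}$.

**Khintchine's inequality** (Szarek, 1976). For every $w\in\mathbb R^H$, $\mathbb E|\langle w,U\rangle|\ge\|w\|/\sqrt2$.

**Covering** (Haussler, 1995). A class of $[0,1]$-valued functions of pseudodimension $d$ has $L_1$ packing number at most $e(d+1)(2e/\eta)^d$ at scale $\eta$, under any probability measure. A linear space of dimension $d$ has pseudodimension $d$, and clipping does not increase it. So let $\mathcal L\subseteq\mathbb R^V$ be a subspace of dimension at most $d$, with $d\ge1$, and let $0<\alpha\le M$. Then $\operatorname{clip}_M(\mathcal L)$ contains an $\ell_1$-net of radius $\alpha V$ and size at most $(60M/\alpha)^d$.

**Sparse linear systems** (Calkin, 1997). There are constants $\beta_\lambda$ for $\lambda\ge3$, with $1-\beta_\lambda=O(e^{-\lambda})$, such that the following holds. For fixed $\beta<\beta_\lambda$, a family of at most $\beta n$ independent uniformly random weight-$\lambda$ vectors in $\mathbb F_2^n$ is linearly independent with probability tending to $1$.

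**Expanders** (Foucart & Rauhut, 2013, Chapter 13). For $1\le s\le V/4$ there is a bipartite graph with $V$ left vertices, each of degree $d=O(\log(V/s))$, and $O(s\log(V/s))$ right vertices, in which every nonempty left set $T$ with $|T|\le2s$ has more than $\frac56d|T|$ neighbors.

### A.2 Autoencoders Near the Shannon Limit

Let $X$ be uniform and $H<V$. Put $\rho=1-2D$, and define $\delta$ by $V(1-h(D))=(1-\delta)H$. Let $Q_E$ be the product measure on $\{\pm1\}^V$ with mean $\rho C$. Define
$$\Delta_1=\operatorname{KL}(P_E\|P_U)=H\ln2-\operatorname{Ent}(E),$$
$$\Delta_2=\mathbb E\operatorname{KL}(P_{X|E}\|Q_E)=Vh(D)\ln2-\operatorname{Ent}(X\mid E).$$
Since $\operatorname{Ent}(E,X)\ge V\ln2$, we have $\delta\ge0$ and
$$\Delta_1+\Delta_2\le\delta H.\tag{7}$$
The inequality $h(D)\ge4D(1-D)$ gives $\rho^2\ge1-h(D)$. Thus $\rho^2\ge H/(2V)$ whenever $\delta\le1/2$.

**Lemma 5.** *Take a sequence of autoencoders with $H<V$, $H\to\infty$ and $\delta\to0$. Fix constants $M,\nu,\Lambda\ge0$. Let $T\in[-M,M]^V$ be a function of $E$ taking at most $\exp(\nu H)$ values. Let $F\in\mathbb R^{V\times H}$ be deterministic, with $\|F\|^2\le\Lambda V/H$. Then:*

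*(a) Every convex $O(V/\sqrt H)$-Lipschitz function $f$ satisfies $\mathbb Ef(E)=\mathbb Ef(U)+o(V)$.*

*(b) $|\mathbb E\langle C,T\rangle|\le5MV\sqrt\nu+o(V)$.*

*(c) $\mathbb E\|FE+T\|_1\ge\mathbb E\|FU\|_1-3V\sqrt{\Lambda\nu}-o(V)$.*

*(d) If $\|F\|_F^2\le V$, then $\mathbb E\langle C,FE\rangle\le\sqrt{VH}+o(V)$.*

*Proof.* Part (a) follows from (5) and (7).

For (b), the law of $X$ given $T$ has average divergence at most $\operatorname{Ent}(T)\le\nu H$ from the uniform law. So (5) gives $|\mathbb E\langle X,T\rangle|\le3M\sqrt{V\nu H}$. Applying (5) conditionally on $E$, with reference measure $Q_E$, gives $|\mathbb E\langle X-\rho C,T\rangle|\le3M\sqrt{V\delta H}$. Add these bounds and divide by $\rho\ge\sqrt{H/(2V)}$.

For (c), fix a value $\tau$ of $T$. The function $e\mapsto\|Fe+\tau\|_1$ is convex and $\sqrt V\|F\|$-Lipschitz. By convexity and the symmetry of $U$, its mean at $U$ is at least $\mathbb E\|FU\|_1$. The law of $E$ given $T$ has average divergence $\Delta_1+\operatorname{Ent}(T)\le(\delta+\nu)H$ from the uniform law. Apply (5) and average over $\tau$.

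For (d), note that
$$\mathbb E_{x\sim Q_E}\|F^\top x\|^2=\rho^2\|F^\top C\|^2+(1-\rho^2)\|F\|_F^2,\qquad \mathbb E\|F^\top X\|^2=\|F\|_F^2 .$$
Apply (6) to $x\mapsto\|F^\top x\|$ conditionally on $E$, and take $L_2$ norms over $E$. This gives
$$\Big(\rho^2\,\mathbb E\|F^\top C\|^2+(1-\rho^2)\|F\|_F^2\Big)^{1/2}\le\|F\|_F+\|F\|\big(2+3\sqrt{\delta H}\big)=\|F\|_F+o(\sqrt V).$$
Squaring and rearranging, $\mathbb E\|F^\top C\|^2\le V+o(V)/\rho^2=V+o(V^2/H)$. Finally, $\langle C,FE\rangle\le\sqrt H\,\|F^\top C\|$. ∎

### A.3 Normalizing Arbitrary Weights

**Lemma 6.** *Let $H\le V$ and $K^2>V/H$. Every single-layer decoder has a representation $(W,b)$ with the following property. If each singular value $\sigma$ of $W$ is replaced by $\min(\sigma,K)$, the resulting matrix $G$ has unit rows.*

*Proof.* Increase the biases slightly, so that no neuron has input zero anywhere on the cube. Then perturb $W$ so that every set of at most $H$ rows is linearly independent. Small enough changes leave the decoder unchanged.

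Define the $C^1$ function $f$ by $f(x)=x$ for $x\le K^2$, and $f(x)=K^2(1+\ln(x/K^2))$ otherwise. For $y\in\mathbb R^V$, let $W_y$ have rows $\exp(y_v/2)w_v$, where $w_v$ are the rows of $W$. Put
$$\Phi(y)=\operatorname{tr}f(W_y^\top W_y)-\sum_vy_v .$$
For $x\ge0$ we have $f(x)\ge K^2\ln(1+x/K^2)$. Expanding the determinant in principal minors,
$$\operatorname{tr}f(W_y^\top W_y)\ge K^2\ln\det\Big(I+\frac{W_yW_y^\top}{K^2}\Big)\ge K^2\max_{|S|\le H}\sum_{v\in S}y_v-c_1,$$
where $c_1$ does not depend on $y$. The maximum is at least $\frac HV\sum_v(y_v)_+$. Therefore
$$\Phi(y)\ge\Big(\frac{K^2H}V-1\Big)\sum_v(y_v)_++\sum_v(-y_v)_+-c_1 ,$$
so $\Phi$ attains its minimum. At a minimizer, the condition $\partial\Phi/\partial y_v=0$ reads
$$\exp(y_v)\,w_v^\top f'(W_y^\top W_y)\,w_v=1 .$$
Thus $G=W_yf'(W_y^\top W_y)^{1/2}$ has unit rows. It has the singular vectors of $W_y$, and singular values $\sigma\sqrt{f'(\sigma^2)}=\min(\sigma,K)$. Replace $W$ by $W_y$, and scale the biases by the same positive factors. ∎

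After this normalization, a code of high entropy cannot hold almost all the neurons of a large set near their thresholds.

**Lemma 7.** *There is an absolute constant $c_0>0$ with the following property. Take $W,b,K$ as in Lemma 6, and put $u=WE+b$. If $\mathcal B\subseteq[V]$ satisfies $n:=\lfloor|\mathcal B|/K^2\rfloor\ge(1+\Delta_1)/c_0$, then*
$$\mathbb E\sum_{v\in\mathcal B}\min(|u_v|,1)\ge c_0|\mathcal B| .$$

*Proof.* Draw $J=(v_1,\dots,v_n)$ uniformly from $\mathcal B^n$, independently of $E$. Let $q=\Pr[|u_{v_1}|>1/10]$. It suffices to prove $q>10c_0$, so suppose otherwise.

Let $Z=\{i:|u_{v_i}|\le1/10\}$. By subadditivity, $\operatorname{Ent}(Z)\le nh(q)$. So the law of $E$ given $(J,Z)$ has average divergence at most $\Delta_1+nh(q)$ from the uniform law.

Given $(J,Z)$, let $P$ have rows $w_{v_i}$ for $i\in Z$, and let $b'$ hold the corresponding biases. The function
$$f(e)=\|(I+PP^\top)^{-1/2}(Pe+b')\|$$
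is convex and $1$-Lipschitz, and $f(E)\le\sqrt n/10$.

Let $\Sigma$ be the Gram matrix of rows $v_1,\dots,v_n$ of $G$, and let $\Sigma_Z$ be its principal submatrix on $Z$. Since $WW^\top\succeq GG^\top$, we have $PP^\top\succeq\Sigma_Z$. On $[0,\infty)$, the function $\chi(x)=x/(1+x)$ is increasing and at least $(5x-x^2)/9$. Hence
$$\mathbb E_Uf(U)^2\ge\operatorname{tr}\chi(PP^\top)\ge\operatorname{tr}\chi(\Sigma_Z)\ge\frac{5|Z|-\|\Sigma\|_F^2}9 .$$
Here $\mathbb E|Z|=(1-q)n$. Since $G$ has unit rows and $\|G\|\le K$, we also have $\mathbb E\|\Sigma\|_F^2\le n+n^2K^2/|\mathcal B|\le2n$.

Apply (6) conditionally on $(J,Z)$, take $L_2$ norms over $(J,Z)$, and divide by $\sqrt n$:
$$\sqrt{\frac{3-5q}9}\le\frac1{10}+2\sqrt{c_0}+3\sqrt{c_0+h(q)} .$$
With $q\le10c_0$, this is false for a small enough absolute constant $c_0$. ∎

### A.4 Proof of Theorem 1

Suppose the theorem fails for some $\epsilon$. Then there is a sequence of autoencoders with $H/V\le\frac12-\epsilon$ and $\delta\to0$. Running independent copies side by side preserves the rate and the distortion, so we may assume $H\to\infty$.

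Fix a small $\alpha>0$. Below, constants in $O(\alpha)$ and $O(\alpha^4)$ are absolute, while $o(\cdot)$ terms may depend on $\alpha$.

**Splitting the spectrum.** Put $N=\lceil\alpha^{-4}\rceil$ and $\Lambda_j=\alpha^{-5j}$. Normalize the decoder by Lemma 6 with $K^2=\Lambda_NV/H$. The singular values of $W$ then satisfy $\sum_\sigma\min(\sigma,K)^2=V$.

So for some $0\le j<N$, the singular values with $\sigma^2H/V\in(\Lambda_j,\Lambda_{j+1}]$ have squares summing to at most $\alpha^4V$. Pass to a subsequence on which $j$ is constant, and write $\Lambda=\Lambda_j$. Split the singular value decomposition into the parts below, inside and above this band, as $W=W_{\rm lo}+W_{\rm mid}+W_{\rm hi}$. Then
$$\|W_{\rm lo}\|^2\le\frac{\Lambda V}H,\qquad\|W_{\rm mid}\|_F^2\le\alpha^4V,\qquad\|W_{\rm mid}\|\le K,\qquad\operatorname{rank}W_{\rm hi}\le\frac{\alpha^5H}{\Lambda}.$$

Write $u=WE+b=W_{\rm lo}E+r+\theta$, where $r=W_{\rm mid}E$ and $\theta=W_{\rm hi}E+b$. By Lemma 5(a),
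$$\mathbb E\|r\|_1\le\alpha^2V+o(V).\tag{8}$$

The vector $\theta$ lies in a fixed subspace of dimension at most $\alpha^5H/\Lambda+1$. The same is true after multiplying $\theta$ by any fixed diagonal matrix. If we then clip it at a level $M\in[1,1/\alpha]$, the covering bound gives a net of radius $\alpha V$ and size at most $\exp(\nu H)$ for large $H$. Here
$$\nu=\frac{2\alpha^5}{\Lambda}\ln\frac{60}{\alpha^2},\qquad\text{so that}\qquad\nu\le\Lambda\nu=O(\alpha^4).\tag{9}$$

**Few rows of $W_{\rm lo}$ are short.** Let $s_v$ be the norm of row $v$ of $W_{\rm lo}$, and let $\mathcal B=\{v:s_v<\alpha\}$. We claim that
$$|\mathcal B|\le O(\alpha)V+o(V).\tag{10}$$
We may assume $|\mathcal B|\ge\alpha V$. Then $|\mathcal B|/K^2\ge\alpha H/\Lambda_N$, while $1+\Delta_1=o(H)$. So Lemma 7 applies far enough along the sequence. Since $\min(|u_v|,1)=C_v\operatorname{clip}_1(u_v)$ and clipping is $1$-Lipschitz,
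$$c_0|\mathcal B|\le\mathbb E\sum_{v\in\mathcal B}C_v\operatorname{clip}_1(\theta_v)+\mathbb E\|r\|_1+\mathbb E\sum_{v\in\mathcal B}|(W_{\rm lo}E)_v| .$$
In the first term, replace the clipped vector by its nearest net point, at a cost of at most $\alpha V$, and use Lemma 5(b) with (9). The second term is bounded by (8). The third is at most $\alpha V+o(V)$, by Lemma 5(a) and the definition of $\mathcal B$. This proves (10).

**The outputs correlate with the code.** For $v\notin\mathcal B$, let row $v$ of $F$ be row $v$ of $W_{\rm lo}$ divided by $s_v$. Let $t_v=\operatorname{clip}_M(\theta_v/s_v)$, with $M=1/\alpha$. For $v\in\mathcal B$, set both to zero. Then $\|F\|_F^2\le V$ and $\|F\|^2\le\alpha^{-2}\Lambda V/H$.

We need a scalar inequality. If $c\in\{\pm1\}$, $c(g+z+\xi)\ge0$ and $\bar z=\operatorname{clip}_M(z)$, then
$$cg\ \ge\ |g+\bar z|-c\bar z-2|\xi|-2(|g|-M)_+ .\tag{11}$$
By symmetry take $c=1$. Then (11) says that the negative part of $g+\bar z$ is at most $|\xi|+(|g|-M)_+$. If $\bar z\ge z$, then $g+\bar z\ge-|\xi|$. Otherwise $\bar z=M$, and $g+\bar z\ge-(|g|-M)_+$. This proves (11).

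Apply (11) for each $v\notin\mathcal B$, with $c=C_v$, $g=(FE)_v$, $z=\theta_v/s_v$ and $\xi=r_v/s_v$. Sum over $v$, and replace $t$ by its nearest net point $T$:
$$\langle C,FE\rangle\ge\|FE+T\|_1-\langle C,T\rangle-2\alpha V-\frac2\alpha\|r\|_1-2\sum_v\big(|(FE)_v|-M\big)_+ .\tag{12}$$
Up to $o(V)$, the expectations on the right are bounded as follows.

- By Lemma 5(c), Khintchine's inequality, (9) and (10), $\mathbb E\|FE+T\|_1\ge V/\sqrt2-O(\alpha)V$.
- By Lemma 5(b) and (9), $|\mathbb E\langle C,T\rangle|\le O(\alpha)V$.
- By (8), $\frac2\alpha\mathbb E\|r\|_1\le2\alpha V$.
- The last sum is a convex function of $E$, and $(|g|-M)_+\le g^2/(4M)$. By Lemma 5(a), its mean is at most $\alpha V/4$.

Hence $\mathbb E\langle C,FE\rangle\ge V/\sqrt2-O(\alpha)V-o(V)$. Comparing with Lemma 5(d) gives
$$\frac1{\sqrt2}-O(\alpha)\le\sqrt{\frac12-\epsilon},$$
which is false for small enough $\alpha$. ∎

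### A.5 Proof of Theorem 2

If the conclusion fails, then $\delta\to0$ along a subsequence, and $\rho$ tends to some $\rho_0\in(0,1)$.

Apply (11) with $g=(WE)_v$, $z=b_v$, $\xi=0$ and any fixed $M$. The vector $\operatorname{clip}_M(b)$ is constant, so Lemma 5(a)–(c) apply with $\nu=0$. As in (12),
$$\mathbb E\langle C,WE\rangle\ge\mathbb E\|WU\|_1-\frac V{2M}-o(V).$$
The rows of $W$ are unit vectors with entries tending to zero uniformly. By the central limit theorem, $\mathbb E\|WU\|_1=(\sqrt{2/\pi}+o(1))V$. Since $M$ is arbitrary and $\langle C,WE\rangle\le\|W^\top C\|_1$,
$$\mathbb E\|W^\top C\|_1\ge\big(\sqrt{2/\pi}-o(1)\big)V.\tag{13}$$

Now draw $i\in[H]$ uniformly and independently. Let $S$ be the norm of column $i$ of $W$, and let $Y=(W^\top C)_i$. Then $S\le\|W\|$, $\mathbb ES^2=V/H$ and $\mathbb EY^2\le\|W\|^2V/H$. Pass to a subsequence on which $(S,Y)$ converges in law to some $(S_0,Y_0)$.

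By (7) and the Hamming coupling, there is an $X'$ with conditional law $Q_E$ given $E$, at expected Hamming distance $o(V)$ from $X$. Therefore
$$\mathbb E\big(W^\top X-W^\top X'\big)_i^2\le\frac{\|W\|^2}H\,\mathbb E\|X-X'\|^2\to0 .$$
Let $\zeta$ be a standard normal variable independent of $(S_0,Y_0)$. Apply the central limit theorem to $X$ given $i$, and to $X'$ given $(i,E)$:
$$\big(S,(W^\top X)_i\big)\Rightarrow(S_0,\ S_0\zeta),\qquad\big(S,(W^\top X')_i\big)\Rightarrow\Big(S_0,\ \rho_0Y_0+\sqrt{1-\rho_0^2}\,S_0\zeta\Big).$$
The two limits must have the same law. Comparing their characteristic functions conditionally on $S_0$ shows that $Y_0$ is conditionally $\mathcal N(0,S_0^2)$. By uniform integrability,
$$\frac1V\,\mathbb E\|W^\top C\|_1=\frac HV\,\mathbb E|Y|\ \to\ R\sqrt{2/\pi}\;\mathbb ES_0\le\sqrt{2/\pi}\,\sqrt R .$$
Since $R<1$, this contradicts (13). ∎

### A.6 Proofs for Sparse Bits

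*Proof of Proposition 4.* We follow Buhrman et al. (2002). Let $\Gamma$ denote neighborhoods in the expander of Section A.1. For a left set $T$, let $T^*$ be the set of left vertices outside $T$ with at least $d/3$ neighbors in $\Gamma(T)$.

If $0<|T|\le s$, then $|T^*|<|T|$. Otherwise $T$, together with $|T|$ vertices of $T^*$, would be a set of size $2|T|$ with at most $\frac53d|T|$ neighbors, contradicting expansion.

Put $S_{-1}=[V]\setminus S$, $S_0=S$, and $S_{i+1}=S_{i-1}\cap S_i^*$. From $S_0$ onward, the sizes strictly decrease until the sets are empty. Initialize every bit to $-1$. Then, for $i=0,1,\dots$, overwrite the bits of $\Gamma(S_i)$ with $(-1)^i$.

Given $v$, let $i\ge-1$ be the last index with $v\in S_i$. The desired sign for $v$ is $(-1)^i$, and all its neighbors hold that sign after step $i$ (after initialization, if $i=-1$). Later writes of the opposite sign lie in $\Gamma(S_{i+1})$, because $S_{i+1}\supseteq S_{i+3}\supseteq\cdots$. Since $v$ is in $S_i$ but in neither $S_{i+1}$ nor $S_{i+2}$, fewer than $d/3$ of its neighbors lie there. So $\psi_v$ has the desired sign. ∎

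*Proof of Theorem 3.* Take $p_0$ small enough that $k$ exceeds a large absolute constant. For large $V$ we then have $B\le3mpV$ and $s\le V/4$. Choose $\lambda=O(\log m)$ with $\beta_\lambda>m/(m+1)$.

Fix an input with at most $(p+o(1))V$ active coordinates. We show that Algorithm 1 succeeds with probability $1-o(1)$ over the permutation and the sets $I_j$, uniformly over such inputs.

The number of nonempty buckets is at most $(\frac m{m+1}+o(1))n$. By Calkin's theorem, the incidence vectors of their sets $I_j$ are linearly independent over $\mathbb F_2$ with probability $1-o(1)$. Their incidence matrix then has a maximal square submatrix of odd determinant. This submatrix is invertible modulo every power of two, so every system in Step 2 is solvable.

After the permutation, the active set is uniform among sets of its size. It can therefore be coupled to lie, with probability $1-o(1)$, inside a set that contains each coordinate independently with probability $2p$. In that larger set, the expected number of elements sharing a bucket with another is at most
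$$V(2p)^2\cdot\frac1{mp}=\frac{4pV}m.$$
This count is a sum of independent contributions from the buckets, each bounded by a constant depending only on $p$. So it is at most $s$ with probability $1-o(1)$. Passing to a subset can only decrease the count, so Step 3 succeeds.

When both steps succeed, (4) gives $C=X$. In empty and single buckets, $\phi_v$ is a nonzero integer of the correct sign, and $|\psi_v|\le d$. In crowded buckets, $\phi_v=0$ and $\psi_v$ has the correct sign. Averaging over the source, some fixed permutation and fixed sets $I_j$ give $\Pr[C=X]=1-o(1)$.

It remains to count bits.

- The slots use $n(m\ell+2\ell+\lceil\log_2m\rceil)=pV\,(k+O(k^{2/3}))$.
- The carries and flags use $B\big((m+1)\lceil\log_2\lambda\rceil+2\big)=O(pVk^{2/3}\log\log k)$.
- The tie-breaker uses $O(s\log(V/s))=O(pVk^{2/3})$.

Since $h(p)\ge p\log_2(1/p)\ge p(k-1)$, the total is at most $\big(1+O(k^{-1/3}\log\log k)\big)Vh(p)$. ∎
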